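# Sampling from a constrained DPP: how many items must we look at?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A determinantal point process (DPP) can be sampled exactly after observing only a small uniform subsample of the items. The known argument relies on determinantal identities, which are lost once we add a rule such as "at most one item per label". We ask how many items must be observed in the presence of such rules, and answer the question for every subset model in which adding an item cannot increase the weight. Let $M$ be the number of items times the rescaling parameter. Up to a logarithmic factor and a constant rescaling of $M$, the answer is $M$ times the *susceptibility* of the model, a normalized variance of its linear statistics. The upper bound is attained by an exact sampler, while the lower bound holds even for approximate ones. In particular, a DPP with one label constraint needs $\Theta(M\log M)$ items, the same as with no constraint, whereas a DPP with two label constraints needs $\Theta(M^2)$.

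## 1 Introduction

DPPs are a standard tool for picking a few dissimilar items from a large collection [21]. Given an $n\times n$ positive semi-definite (PSD) matrix $\mathbf L$ with $\mathbf L_{ii}\le1$ and a rescaling $\alpha>0$, the distribution $\mathrm{DPP}(\alpha\mathbf L)$ gives $S\subseteq[n]$ probability proportional to $\alpha^{|S|}\det(\mathbf L_S)$. Applications often add hard rules. A playlist may allow one song per artist, and a news page one story per outlet and one per topic. Constrained DPPs [10] have no closed-form marginals or normalization. The same is true of exponentiated DPPs [22], which use the weight $\det(\mathbf L_S)^\tau$.

**Sampling without looking at all items.** Write $M=\alpha n$. Building on distortion-free intermediate sampling [14, 15], Calandriello, Dereziński and Valko [9] sample exactly from $\mathrm{DPP}(\alpha\mathbf L)$ using a precomputed dictionary and about $M\cdot\mathbb E|S|\le M^2$ uniformly chosen items.

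Later work extended intermediate sampling by giving up exactness. It covers log-concave generating polynomials [1] and entropically independent distributions [2]. The latter include partition constraints with a constant number of parts, but their intermediate sample grows polynomially with $n$. For strongly Rayleigh distributions, Anari, Liu and Vuong [6] need a number of items nearly linear in the sum of the marginal overestimates, which here is $M$.

General methods for exact sampling do not close this gap. Dominated coupling from the past [20] is known to be fast only under additional assumptions on the interaction. The reduction of [19] occasionally reads the whole input, and its overhead grows with the state space. The local sampler of [26] works with spin systems on a given graph. Two questions remain:

1. Is the determinant needed in order to sample *exactly* from a number of items independent of $n$?
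2. Which property of a model decides whether that number is nearly linear or quadratic in $M$?

**Main contribution: the number of observed items is a variance.** We work with the following class.

**Definition 1.** A *diversity model* is a function $w\ge0$ on finite multisets of items such that $w(\emptyset)=1$, $w(S+x)\le w(S)$, and $w(S)=0$ if $S$ repeats an item. We assume that some item has $w(\{x\})=1$ and that some item, called *blank*, has $w(\{x\})=0$. For a list of items $U$ and *activities* $z\in\mathbb R_{\ge0}^U$, let
$$\mu_{U,z}(S)=\frac{w(S)\prod_{i\in S}z_i}{Z_U(z)},\qquad S\subseteq U,$$
where $Z_U(z)$ is the normalization. A scalar $z$ stands for equal activities.

For a DPP, the items are vectors of norm at most one in $\ell_2$, and $w$ is their Gram determinant. In a *DPP with $h$ label constraints*, each item also carries $h$ integer labels. The weight is set to zero if two selected items agree in any one of these $h$ attributes.

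A sampler knows $w$, $n$ and $\alpha$, and its target is $\mu_{[n],\alpha}$. It reveals one item per query, may choose its queries adaptively, and must look at the items it returns. Its *cost* is the expected number of queries on the worst dataset. We assume $M\geq1$ throughout.

**Definition 2.** The *susceptibility* of $w$ is
$$\chi(M)=\sup\ \frac{\mathrm{Var}_{S\sim\mu_{U,z}}\big(\sum_{i\in S}u_i\big)}{\sum_i z_iu_i^2},$$
where the supremum is over finite lists $U$, activities with $\sum_iz_i\le M$, and $u\in\mathbb R^U$ with nonzero denominator.

This is spectral independence [4] with the marginals in the denominator replaced by the larger activities. It always lies between $1$ and $1+M$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every diversity model and every $M\ge1$:*

1. *for every $n$, some exact sampler has cost at most $C\min\{M\chi(3600M)\log(2M),\ M^2\}$;*
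2. *for all large enough $n$, every sampler with total variation error at most $1/40$ has cost at least $cM\chi(M/2)$.*

Thus exactness costs at most a logarithm and a constant rescaling of $M$. No negative dependence or spatial structure is assumed.

**One constraint is free, but two are not.** We then determine the susceptibility of constrained and exponentiated DPPs.

**Theorem 2.** *There is a constant $\tau_0$ such that the optimal cost, for large $M$ and all large enough $n$, is as follows. The bounds hold both for exact samplers and for samplers with error $1/40$.*

| Model | $\chi(M)$ | Observed items |
|---|---|---|
| $\det(\mathbf L_S)^\tau$ with $0<\tau\le1$ | $1$ | $\Theta(M\log M)$ |
| DPP with one label constraint | $\le9$ | $\Theta(M\log M)$ |
| DPP with two label constraints | $\Theta(M)$ | $\Theta(M^2)$ |
| $\det(\mathbf L_S)^\tau$ with $\tau\ge\tau_0$ | $\Theta(M)$ | $\Theta(M^2)$ |

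The number of distinct labels is unrestricted. The first two rows show that the logarithm in Theorem 1 cannot be removed. The last two show that the quadratic count of [9], which we extend to all diversity models, is optimal for that class.

**Scope.** We count observed items and make no claim of polynomial running time. The model with two label constraints already contains three-dimensional matching. Our results concern random-size models, and fixed-size samples can be obtained from them by rejection as in [9]. Constants are not optimized.

## 2 Exact sampling from a diversity model with uniform pools

We first give a quadratic sampler that needs neither a determinant nor a dictionary. We then replace its single large intermediate sample by logarithmically many small ones.

**Notation.** A *pool* $U\sim\mathrm{Pool}(t)$ contains an independent $\mathrm{Poisson}(t\alpha)$ number of distinguishable copies of each index. It is generated with $\mathrm{Poisson}(tM)$ uniform queries. Unions of pools are disjoint unions, and $\mathrm{ind}(S)$ denotes the indices underlying a set of copies $S$. For a parameter $r\ge1$, let $W(X)=Z_X(1/r)$.

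Deleting items never decreases $w$. This gives
$$\Pr_{S\sim\mu_{U,z}}(A\subseteq S)\le\prod_{i\in A}z_i,\qquad 1\le\frac{W(X+i)}{W(X)}\le1+\frac1r. \tag{1}$$
Consequently,
$$\mathbb E\Big(\sum_{i\in S}u_i\Big)^2\le\sum_iz_iu_i^2+\Big(\sum_iz_i|u_i|\Big)^2, \tag{2}$$
so $\chi(M)\le1+M$ by Cauchy–Schwarz. A single item with vanishing activity shows that $\chi(M)\ge1$.

### 2.1 Background: distortion-free intermediate sampling

A Poisson variable $N$ with mean $\lambda$ satisfies $\mathbb E[NH(N-1)]=\lambda\,\mathbb EH(N)$. Hence, for $U\sim\mathrm{Pool}(t)$, $I\subseteq[n]$ and $H\ge0$,
$$\mathbb E\sum_{S\subseteq U:\ \mathrm{ind}(S)=I}w(S)H(U\setminus S)=(t\alpha)^{|I|}w(I)\,\mathbb EH(U). \tag{3}$$
This is the Mecke formula, and it underlies the regularized DPP of [14]. It shows that a rejection step causes no distortion if the factor it leaves behind depends only on the *unselected* items.

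> **Algorithm 1 (one pool).** Input: $r\ge1$.
>
> 1. Draw $U\sim\mathrm{Pool}(r+1)$ and $S\sim\mu_{U,1/r}$.
> 2. With probability $\dfrac{W(U)}{(1+1/r)^{|S|}\,W(U\setminus S)}$, return $\mathrm{ind}(S)$. Otherwise go to step 1.

**Proposition 1.** *Algorithm 1 is exact, and each trial succeeds with probability at least $e^{-M/r}$. With $r=M$, its cost is at most $eM(M+1)$.*

### 2.2 Observing fewer items by refreshing the pool

For a pool $A$ and $m\in(0,1)^A$, define a distribution on the subsets of $A$ by
$$\pi_{A,m}(X)\propto W(X)\prod_{i\in X}m_i\prod_{i\in A\setminus X}(1-m_i).$$
Expanding $W$ shows how to sample from it. Draw $S\sim\mu_{A,m/r}$, and form $X$ by adding each other element $i$ independently with probability $m_i$. In this coupling, the law of $S$ given $X$ is $\mu_{X,1/r}$.

Our sampler repeatedly shrinks its pool in this way and then refills it. It remembers the discarded sets $Y_1,\dots,Y_T$, which define functions on pools by
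$$f_0(X)=\frac1{W(X)},\qquad f_t(X)=\mathbb E_{X'\sim\pi_{X\cup Y_t,\,p}}\,f_{t-1}(X'). \tag{4}$$
The values needed below are finite sums that involve only observed items. The parameters are
$$p=\tfrac1{1200},\quad R=r/p,\quad B=100rM,\quad K=\lceil6M\rceil,\quad T=\lceil3\log_2B\rceil+1.$$

> **Algorithm 2 (refreshed pools).** Input: $r\ge1+\chi(3600M)$.
>
> 1. Draw $J$ with $\Pr(J=j)=M^j/j!$ for $j>K$, and $J=0$ otherwise. If $J>0$, draw a multiset $I$ of $J$ independent uniform indices. With probability $w(I)$, run Algorithm 1 with parameter $M$, and if it returns $\emptyset$, return $I$.
> 2. Draw $X_0\sim\mathrm{Pool}(r)$.
> 3. For $t=1,\dots,T$:
>    - let $U_t$ be the union of $X_{t-1}$ and a fresh $\mathrm{Pool}(R-r)$;
>    - draw $S_t\sim\mu_{U_t,1/R}$;
>    - let $X_t$ contain $S_t$, and each other element of $U_t$ independently with probability $p$;
>    - set $Y_t=U_t\setminus X_t$.
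> 4. If $|S_T|\le K$, $|X_T\setminus S_T|\le B/2$ and $\max_t|Y_t|\le2RM$, return $\mathrm{ind}(S_T)$ with probability $f_T(\emptyset)/(e\,f_T(X_T))$.
> 5. Go to step 2.

**Theorem 3.** *Algorithm 2 returns $S\sim\mu_{[n],\alpha}$ and has cost $O(rM\log(2rM))$.*

**Proof sketch.** Step 1 handles the exponentially rare outputs with more than $K$ items. For the main loop, we show that, conditionally on the discarded items, the bias of $X_T$ is proportional to $f_T(X_T)$. Step 4 divides by this bias. Correcting a Markov chain through its time reversal in this manner goes back to Fill [17].

The difficulty is to show that $f_T$ is nearly constant on *every* pool of moderate size, for *every* choice of discarded items that passes the size test. A mixing bound in total variation does not give this. Instead we track
$$\Gamma F(X)=\sum_{i\in X}(\nabla_iF(X))^2,\qquad \nabla_iF(X)=F(X)-F(X-i),$$
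for $F=\log f_t$. When $r\ge1+\chi$, the discarded set has a log-concave generating polynomial, even if the model itself does not. We use this to bound $\Gamma\log f_t$ by a relative entropy, and that entropy by an average of $\Gamma\log f_{t-1}$. Each round halves $\Gamma$ up to a negligible error. The full proof is in Appendix A.

## 3 Lower bounds and the price of constraints

### 3.1 Lower bounds for arbitrary samplers

A sampler that sees few items cannot detect a small change in the frequencies of the items. Such a change tilts the target exponentially by a linear statistic, and a statistic with large variance makes the tilt visible in the output.

**Lemma 1.** *Fix $M$. Suppose that, for infinitely many $n$, some sampler has error at most $1/40$ and cost at most $N$. Then $N=\Omega(M\chi(M/2))$. If the model has arbitrarily large sets of weight one, then also $N=\Omega(M\log M)$.*

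The proof is in Appendix B.

### 3.2 Susceptibility of constrained and exponentiated DPPs

**Lemma 2.** *A DPP with one label constraint has $\chi(M)\le9$.*

This model is not negatively correlated, since it includes matchings in bipartite graphs. However, its set of *used labels* is strongly Rayleigh. We transfer this property to the items, weighting each label by the probability that it is unused.

**Lemma 3.** *For $0<\tau\le1$, the model $\det(\mathbf L_S)^\tau$ has $\chi(M)=1$.*

**Lemma 4.** *A DPP with two label constraints has $\chi(M)=\Omega(M)$. So does $\det(\mathbf L_S)^\tau$ for every $\tau\ge\tau_0$.*

The models in Lemma 4 can encode two competing families of solutions. To weigh the families correctly, a sampler must know the item frequencies to precision $O(1/M)$. Lemmas 2–4 are proved in Appendix C.

### 3.3 Overall number of observed items

Proposition 1 and Theorem 3, with $r=1+\chi(3600M)\le2+3600M$, give the first part of Theorem 1. Lemma 1 gives the second part.

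For Theorem 2, insert Lemmas 2–4 into Theorem 1. The logarithmic lower bound of Lemma 1 applies because orthonormal vectors with distinct labels have weight one. We do not determine the cost for $1<\tau<\tau_0$, or for quotas larger than one per label.

## Appendix A: Correctness and efficiency of the samplers

### A.1 Proof of Proposition 1

The acceptance probability is at most one by (1). Given $U$, a set $S$ is drawn and accepted with probability $(r+1)^{-|S|}w(S)/W(U\setminus S)$. By (3), a trial returns $I$ with probability $\alpha^{|I|}w(I)\,\mathbb E[1/W(U)]$. This proves exactness.

Again by (3), $\mathbb EW(U)=Z_{[n]}((1+1/r)\alpha)$. By Jensen's inequality, the success probability is therefore at least
$$\frac{Z_{[n]}(\alpha)}{Z_{[n]}((1+1/r)\alpha)}=\frac1{\mathbb E_{S\sim\mu_{[n],\alpha}}(1+1/r)^{|S|}}.$$
The last denominator equals $\sum_Ar^{-|A|}\Pr(A\subseteq S)$, which is at most $(1+\alpha/r)^n\le e^{M/r}$ by (1). ∎

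### A.2 Two entropy inequalities

From now on, $r\ge1+\chi(3600M)\geq2$. Call $F$ *slow* if $|\nabla_iF|\le\log2$ everywhere. For a slow $F$ and a scalar $s\in(0,1)$, let $\nu_{A,s}\propto e^F\pi_{A,s}$.

Under either $\pi_{A,s}$ or $\nu_{A,s}$, the conditional odds of $i\in X$ given the other coordinates are at most $4s/(1-s)$, by (1). Thus, for pools of any size,
$$\Pr(i\in X\mid X\setminus\{i\})\le4s. \tag{5}$$

Let $\phi(a,b)=a\log(a/b)-a+b$. We use the variational inequality $\mathrm{KL}(\nu\|\pi)\ge\mathbb E_\nu G-\log\mathbb E_\pi e^G$. The passage from log-concavity to an entropy bound in the next lemma follows [3].

**Lemma 5.** *Let $|A|\le3RM$, $\pi=\pi_{A,s}$ and $\nu=\nu_{A,s}$. Put $a_i=\nu(i\notin X)$ and $b_i=\pi(i\notin X)$. Then*
$$\sum_i(a_i-b_i)^2\le12s\,\mathrm{KL}(\nu\|\pi),\qquad \sum_i\phi(a_i,b_i)\le\min\{1,16s\}\,\mathrm{KL}(\nu\|\pi).$$

*Proof.* Take any $m\in(0,1)^A$, and couple $X\sim\pi_{A,m}$ with $S\sim\mu_{A,m/r}$. Conditioning on $S$ gives
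$$\mathrm{Var}\sum_{i\in X}u_i=\sum_i\Pr(i\notin S)\,m_i(1-m_i)u_i^2+\mathrm{Var}\sum_{i\in S}(1-m_i)u_i.$$
The total activity is at most $|A|/r\le3600M$. So the last term is at most $(1-1/r)\sum_im_i(1-m_i)^2u_i^2$. We also have $1-1/r\le\Pr(i\notin S)$ and $\Pr(i\notin S)(1-m_i)=\Pr(i\notin X)$. Therefore
$$\mathrm{Var}\sum_{i\in X}u_i\le\sum_i m_i(2-m_i)\Pr(i\notin X)\,u_i^2. \tag{6}$$

Let $\|\theta\|_\infty\le1$. Tilting $\pi$ by $\exp(\sum_{i\in X}\theta_i)$ produces $\pi_{A,m}$ with all $m_i\le3s$, so the right side of (6) is at most $6s\|u\|^2$. Taylor's formula gives
$$\log\mathbb E_\pi e^{\sum_{i\in X}\theta_i}\le\sum_i\theta_i(1-b_i)+3s\|\theta\|^2.$$
Choose $\theta_i=(b_i-a_i)/(6s)$, which is admissible by (5). The variational inequality gives the first claim.

For the second claim, put $y_i=a_i/b_i-1>-1$ and
$$H(t)=\log\mathbb E_\pi\prod_{i\notin X}(1+ty_i),\qquad t\in[0,1].$$
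The law tilted by this product again has the form $\pi_{A,m}$. Under that law, with $u_i=y_i/(1+ty_i)$, inequality (6) gives
$$H''(t)=\mathrm{Var}\sum_{i\notin X}u_i-\sum_i\Pr(i\notin X)u_i^2\le0.$$
Hence $H(1)\le H'(0)=\sum_i(a_i-b_i)$, and
$$\mathrm{KL}(\nu\|\pi)\ge\sum_ia_i\log(a_i/b_i)-H(1)\ge\sum_i\phi(a_i,b_i).$$
Finally, suppose $s\le1/16$. Then $b_i\ge3/4$ by (5). Since $\phi(a,b)\le(a-b)^2/b$, the first claim gives the factor $16s$. ∎

The next proof uses a localization process in the style of [11, 12].

**Lemma 6.** *If $|U|\le3RM$ and $F$ is slow, then $\mathrm{KL}(\nu_{U,p}\|\pi_{U,p})\le45\,\mathbb E_{\nu_{U,p}}\Gamma F$.*

*Proof.* For $s\in[p,1]$, let $A_s$ consist of $X$ together with each element of $U\setminus X$, taken independently with probability
$$\beta(s)=\frac{p(1-s)}{(1-p)s}.$$
Thus $A_p=U$ and $A_1=X$. Write $P_s$ and $N_s$ for the laws of $A_s$ when $X\sim\pi_{U,p}$ and $X\sim\nu_{U,p}$, respectively. By Bayes' rule, the corresponding laws of $X$ given $A_s=A$ are $\pi_{A,s}$ and $\nu_{A,s}$. Define $a_i(A)$ and $b_i(A)$ from these as in Lemma 5.

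Let $k(s)=\mathrm{KL}(N_s\|P_s)$. This function is continuous on $[p,1]$ and smooth on $(p,1]$, and $k(p)=0$. By the chain rule for relative entropy,
$$D(s):=k(1)-k(s)=\mathbb E_{A\sim N_s}\mathrm{KL}(\nu_{A,s}\|\pi_{A,s}).$$

As $s$ increases, each element of $A_s\setminus X$ leaves at rate $\lambda=-\beta'/\beta=1/(s(1-s))$. So $N_s$ satisfies the forward equation in which $A\to A-i$ at rate $\lambda a_i(A)$. The same holds for $P_s$ with rate $\lambda b_i(A)$. Moreover,
$$N_s(A-i)=N_s(A)\,a_i(A)\,\frac{1-\beta}{\beta},$$
and likewise for $P_s$. Hence $g=N_s/P_s$ satisfies $g(A-i)/g(A)=a_i(A)/b_i(A)$. Differentiating, and then applying Lemma 5,
$$k'(s)=\sum_A\big(N_s'\log g-P_s'\,g\big)(A)=\lambda\,\mathbb E_{A\sim N_s}\sum_{i\in A}\phi(a_i,b_i)\le\frac{\min\{1,16s\}}{s(1-s)}\,D(s). \tag{7}$$
For $s\ge1/16$, the integral of the last coefficient over $[p,s]$ is at most $\frac{16}{15}+\log\frac{15s}{1-s}$. Since $D'=-k'$, we get $D(s)\ge D(p)(1-s)/45$. Letting $s\to1$ gives $k(1)\le45\,k'(1)$.

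It remains to bound $k'(1)$. Put $c_i=W(A-i)/W(A)\le1$. As $s\to1$, we have $\lambda b_i(A)\to c_i$ and $\lambda a_i(A)\to c_ie^{-\nabla_iF(A)}$. The function $\phi$ is homogeneous of degree one, and
$$\phi(e^x,1)=\int_0^xte^t\,dt\le x^2\quad\text{for }|x|\le\log2.$$
The equality in (7) therefore gives $k'(1)\le\mathbb E_{\nu_{U,p}}\Gamma F$. ∎

### A.3 Validity of the rejection step

**Lemma 7.** *If $|Y_t|\le2RM$ for all $t$, then $|\log f_T(X)-\log f_T(\emptyset)|\le1$ for every pool $X$ with $|X|\le B$.*

*Proof.* Let $F_t=\log f_t$. By (1), $F_0$ is slow. Suppose that $F_{t-1}$ is slow, and take any pool $X$. Define $\nu$, $a_i$ and $b_i$ as above with $A=X\cup Y_t$, $s=p$ and $F=F_{t-1}$.

Conditioning $\pi_{A,p}$ on the absence of $i$ gives $\pi_{A-i,p}$. Thus (4) yields $f_t(X-i)=f_t(X)\,a_i/b_i$. By (5), both $a_i$ and $b_i$ lie in $[1-4p,1]$, so
$$|\nabla_iF_t(X)|\le\frac{|a_i-b_i|}{1-4p}\le\log2.$$
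By induction, every $F_t$ is slow.

If $|X|\le B$, then $|A|\le3RM$. Lemmas 5 and 6 now give
$$\Gamma F_t(X)\le\frac{12\cdot45\,p}{(1-4p)^2}\,\mathbb E_\nu\Gamma F_{t-1}\le\tfrac12\,\mathbb E_\nu\Gamma F_{t-1}.$$
By (5), the size of $X'\sim\nu$ is dominated by a binomial with mean at most $12rM$. It exceeds $B$ with probability at most $(12e/100)^B\le2^{-B}$. Even in that case, $\Gamma F_{t-1}(X')\le3RM\log^22\le18B$.

Let $\gamma_t=\sup_{|X|\le B}\Gamma F_t(X)$. We have $\gamma_0\le B$ and $\gamma_t\le\frac12\gamma_{t-1}+9B2^{-B}$. Since $B\ge200$,
$$\gamma_T\le2^{-T}B+18B2^{-B}\le B^{-2}.$$
Removing the elements of $X$ one at a time changes $F_T$ by at most $B\sqrt{\gamma_T}\le1$. ∎

### A.4 Proof of Theorem 3

**Exact sampling.** Consider the reference law under which $X\sim\mathrm{Pool}(r)$ and $Y_1,Y_2,\ldots\sim\mathrm{Pool}(R-r)$ are independent. We claim that $(X_t,Y_1,\dots,Y_t)$ has density $W(X_t)f_t(X_t)$ with respect to it. This holds for $t=0$.

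The union of independent pools with parameters $r$ and $R-r$ is a $\mathrm{Pool}(R)$. Given the union, the first pool is a $\mathrm{Bernoulli}(p)$ subset of it. By the induction hypothesis, $(U_t,Y_1,\dots,Y_{t-1})$ therefore has density
$$\mathbb E_{X\sim\mathrm{Ber}_p(U_t)}\big[W(X)f_{t-1}(X)\big]=Z_{U_t}(1/R)\ \mathbb E_{\pi_{U_t,p}}f_{t-1}.$$
The algorithm then draws $X_t\sim\pi_{U_t,p}$, whose density relative to $\mathrm{Ber}_p(U_t)$ is $W(X_t)/Z_{U_t}(1/R)$. Multiplying the two densities proves the claim.

Given $X_T$ and the discarded sets, $S_T=S$ has probability $r^{-|S|}w(S)/W(X_T)$. Since $K\le B/2$, the size test implies $|X_T|\le B$. By Lemma 7, the acceptance probability in step 4 then lies in $[e^{-2},1]$.

Multiplying these probabilities by the density cancels both $W(X_T)$ and $f_T(X_T)$. By (3), one trial returns $I$ with probability
$$\alpha^{|I|}w(I)\,\mathbf 1_{[|I|\le K]}\cdot e^{-1}\,\mathbb E_{\rm ref}\Big[f_T(\emptyset)\,\mathbf 1_{[|X|\le B/2,\ \max_t|Y_t|\le2RM]}\Big].$$
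The expectation does not depend on $I$. So the loop samples from the target conditioned on $|S|\le K$.

Step 1 is well defined because $M^j/j!\le(eM/j)^j\le2^{-j}$ for $j>K$. It returns a given set $I$ of size $j>K$ with probability
$$\frac{M^j}{j!}\cdot\frac{j!}{n^j}\cdot w(I)\cdot\frac1{Z_{[n]}(\alpha)}=\mu_{[n],\alpha}(I).$$
Hence the loop is entered with probability exactly $\mu_{[n],\alpha}(|S|\le K)$, and the sampler is exact.

**Efficiency.** Step 1 has expected cost at most $\sum_{j>K}2^{-j}(j+eM(M+1))=O(1)$. One trial of the loop has expected cost at most $TRM$. It remains to show that a trial succeeds with constant probability.

By (5), $|X_t|$ is conditionally dominated by $\mathrm{Binomial}(|U_t|,4p)$. Since $4p\cdot1.01+1\le1.01$, induction shows that each $|U_t|$ is dominated by $\mathrm{Poisson}(1.01RM)$. Consequently:

- $\Pr(|Y_t|>2RM)\le e^{1.01RM}\,2^{-2RM}\le e^{-4B}$;
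- $\mathbb E|S_T|\le1.01M$ by (1), so $\Pr(|S_T|>K)\le0.17$;
- $\mathbb E|X_T|\le4.04rM$, so $\Pr(|X_T|>B/2)\le0.09$.

The size test is passed with probability at least $2/3$, so a trial succeeds with probability at least $2/(3e^2)$. By Wald's identity, the cost is $O(TRM)=O(rM\log(2rM))$. ∎

## Appendix B: Proof of the lower bounds (Lemma 1)

**Reduction to independent draws.** Fix a list of items $y_1,\dots,y_m$, and write $\mu_z$ for the model on this list. For $\sum_iz_i\le M$, let $q_z$ choose $i$ with probability $z_i/M$ and the blank item otherwise. Fill the dataset with $n$ independent draws from $q_z$.

Repeated items have weight zero. So the target, viewed as a subset of $[m]$, is $\mu_{\hat z}$, where $\hat z_i$ is $\alpha$ times the number of occurrences of $i$. As $n\to\infty$, $\hat z\to z$ in probability.

Stop the sampler if it attempts more than $\ell=\lfloor40N\rfloor$ queries. This happens with probability at most $1/40$. The sampler looks at everything it returns, so its output in $2^{[m]}$ is a randomized function of $\ell$ independent draws from $q_z$. This function does not depend on $z$, and its law is within $1/20+o(1)$ of $\mu_z$. Letting $n\to\infty$ gives
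$$\mathrm{TV}(\mu_z,\mu_{z'})\le\tfrac1{10}+\mathrm{TV}\big(q_z^{\otimes\ell},q_{z'}^{\otimes\ell}\big). \tag{8}$$
The same argument applies to two finite mixtures over $z$.

Take a single item of weight one, with $z=1/2$ and $z'=0$. Then (8) gives $1/3\le1/10+20N/M$, so $N\ge M/100$.

**The susceptibility bound.** Let $\sum_iz_i\le M/2$ and $\sum_iz_iu_i^2=1$. Put $\theta^2=M/(16000N)\le1$ and $v_i=u_i\mathbf 1_{[|u_i|\le1/(2\theta)]}$. Define $z_i'=z_ie^{\theta v_i}$, so that $\sum_iz_i'\le M$.

For $|x|\le1/2$ we have $|e^x-1|\le2|x|$. The outcomes $1,\dots,m$ therefore contribute at most $4\theta^2/M$ to $\sum(q_{z'}-q_z)^2/q_z$. The blank outcome has probability at least $1/2$, and by Cauchy–Schwarz it contributes at most the same amount. Hence $\mathrm{KL}(q_{z'}\|q_z)\le8\theta^2/M$. Pinsker's inequality and (8) give $\mathrm{TV}(\mu_z,\mu_{z'})\le1/5$.

Let $G$ be $\sum_{i\in S}v_i$ minus its median under $\mu_z$. Since $\mu_{z'}\propto e^{\theta G}\mu_z$,
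$$\tfrac3{10}\le\mu_{z'}(G\le0)\le\frac1{\mathbb E_{\mu_z}e^{\theta G}}.$$
Thus $\mathbb Ee^{\theta G}\le4$, and symmetrically $\mathbb Ee^{-\theta G}\le4$. It follows that $\mathbb EG^2\le6/\theta^2$.

For the remainder $u-v$, we have $\sum_iz_i|u_i-v_i|\le2\theta$. By (2), its linear statistic has second moment at most $5$. Altogether,
$$\mathrm{Var}\sum_{i\in S}u_i\le22/\theta^2=O(N/M),$$
so $\chi(M/2)=O(N/M)$.

**The logarithmic bound.** We use moment matching, as in [25]. Since $N\ge M/100$, we may assume that $M$ is large. Take $m=\lfloor M\rfloor$ items whose joint weight is one. Under $\mu_z$, they are selected independently with probabilities $z_i/(1+z_i)$.

Let $J=\lfloor(\log M)/8\rfloor$. Consider two priors that put mass $2^{1-J}\binom Jj$ on the point $j/J$, one over the even $j\in\{0,\dots,J\}$ and one over the odd $j$. Their moments of order less than $J$ agree. Their means of $z/(1+z)$ differ by
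$$2^{1-J}\sum_{j=0}^J\binom Jj\frac{(-1)^j}{1+j/J}=\frac{2^{1-J}\,J!\,J^{-J}}{\prod_{j=0}^J(1+j/J)}\ge(4e)^{-J}\ge M^{-0.3}.$$
Draw the $z_i$ independently from either prior. In both cases $|S|$ is binomial, and the two means differ by $\Omega(M^{0.7})$. So the left side of (8) tends to $1$ as $M\to\infty$.

A draw from $q_z$ can be generated in two steps. Choose a slot $i$, each with probability $1/M$, and keep it with probability $z_i$. All other outcomes are blank. The slots do not depend on $z$. If no slot is chosen $J$ or more times, the two mixtures have the same conditional law, because the moments agree. The last term in (8) is therefore at most
$$m\binom{\ell}{J}M^{-J}\le M\Big(\frac{40eN}{MJ}\Big)^J.$$
If $N\le e^{-11}MJ/40$, this is at most $Me^{-10J}\to0$, a contradiction. ∎

## Appendix C: Proofs of the susceptibility bounds

### C.1 Proof of Lemma 2 (one label constraint)

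Discard items of probability zero. Let $\varphi_e$ be the vector of item $e$, let $j(e)$ be its label, and let $G_j$ be the set of items with label $j$. Put $p_e=\Pr(e\in S)$ and $m_j=\Pr(\text{label }j\text{ is unused})>0$. Deleting $e$ from the sets that contain it shows that
$$p_e\le z_e\,m_{j(e)}. \tag{9}$$

Up to normalization, the generating polynomial of the set of used labels is the multi-affine part of
$$\det\Big(\mathbf I+\sum_jt_j\sum_{e\in G_j}z_e\varphi_e\varphi_e^\top\Big).$$
This determinant is real stable [7], and taking the multi-affine part preserves stability [13]. So the set of used labels is strongly Rayleigh, for every choice of activities. We use its stochastic covering property [7, 23] in the following form:

(∗) Passing from the condition "$j$ is unused" to the condition "$j$ is used" does not increase the probability that any other label is used, and the decreases sum to at most one.

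Fix $j$, an item $e\in G_j$ and a label $l\ne j$. The *state* of $l$ is the selected item of $G_l$, or $\emptyset$ if there is none. Let $\rho_l$ be its law. Let $\rho_l^0$ and $\rho_l^e$ be its laws given that $j$ is unused and given that $e\in S$, respectively.

Apply (∗) after deleting the other items of $G_j$. This gives
$$d_l^e:=\rho_l^e(\emptyset)-\rho_l^0(\emptyset)\ge0,\qquad\sum_{l\ne j}d_l^e\le1.$$
Now fix $f\in G_l$, and apply (∗) after also deleting the other items of $G_l$. This gives
$$\frac{\rho_l^e(f)}{\rho_l^e(\emptyset)}\le\frac{\rho_l^0(f)}{\rho_l^0(\emptyset)},$$
since the deletions change neither ratio. Hence $\rho_l^0\ge\frac{\rho_l^0(\emptyset)}{\rho_l^e(\emptyset)}\,\rho_l^e$ pointwise, and so
$$\rho_l^e(\emptyset)\,\mathrm{TV}(\rho_l^e,\rho_l^0)\le d_l^e.$$

The unconditional law is the mixture $\rho_l=m_j\rho_l^0+\sum_{e'\in G_j}p_{e'}\rho_l^{e'}$. Therefore $m_l\le\rho_l^e(\emptyset)+\sum_{e'\in G_j}p_{e'}d_l^{e'}$, and
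$$\sum_{l\ne j}m_l\,\mathrm{TV}(\rho_l^e,\rho_l^0)\le\sum_{l\ne j}\Big(d_l^e+\sum_{e'\in G_j}p_{e'}d_l^{e'}\Big)\le2.$$
This holds for every $e\in G_j$. By the triangle inequality and convexity, $\sum_{l\ne j}m_l\,\mathrm{TV}(\rho_l^e,\rho_l)\le4$.

Let $C_{ef}$ be the covariance of the events $e\in S$ and $f\in S$. For $f\in G_l$ it equals $p_e(\rho_l^e(f)-\rho_l(f))$, so
$$\sum_{f:\ j(f)\ne j(e)}m_{j(f)}\,|C_{ef}|\le8p_e.$$
At most one item of each label is selected, so pairs with equal labels contribute at most $\sum_ep_eu_e^2$ to the variance. For the other pairs, use
$$2|u_eu_f|\le u_e^2\,\frac{m_{j(f)}}{m_{j(e)}}+u_f^2\,\frac{m_{j(e)}}{m_{j(f)}}.$$
Together with (9), this yields
$$\mathrm{Var}\sum_{e\in S}u_e\le\sum_ep_eu_e^2+8\sum_e\frac{p_e}{m_{j(e)}}u_e^2\le9\sum_ez_eu_e^2.\qquad∎$$

### C.2 Proof of Lemma 3 (small exponents)

Log-concavity of the fixed-size version of this model is due to [5]. For completeness, we derive the bound we need by the Bochner method of [8].

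For $w(S)>0$, let $c_i=w(S+i)/w(S)$ and $c_{ij}=w(S+i+j)/w(S)$, so that $c_{ii}=0$. If $c_i=0$, then $c_{ij}=0$ for all $j$. On the other indices, $c_{ij}=c_ic_j(1-\varrho_{ij}^2)^\tau$, where $\varrho$ is the correlation matrix of the Schur complement of $\mathbf L_S$. The power series of $1-(1-x)^\tau$ has nonnegative coefficients. By the Schur product theorem, the matrix $(c_ic_j-c_{ij})_{ij}$ is PSD.

Let $\mathcal L$ generate the chain that adds $i$ at rate $z_ic_i$ and deletes each element at rate one. It is irreducible on the support of $\mu_{U,z}$ and reversible. With $\partial_iG(S)=G(S+i)-G(S)$, its Dirichlet form is $\mathcal E(G)=\mathbb E\sum_iz_ic_i(\partial_iG)^2$.

Expand $(\mathcal LG)^2$, and apply the identity $\mathbb E\sum_{i\in S}H(i,S-i)=\mathbb E\sum_iz_ic_iH(i,S)$ to each deletion term. The result is
$$\mathbb E(\mathcal LG)^2=\mathcal E(G)+\mathbb E\sum_{i,j}z_iz_j\Big[(c_ic_j-c_{ij})\,\partial_iG\,\partial_jG+c_{ij}(\partial_i\partial_jG)^2\Big]\ge\mathcal E(G).$$
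So every nonzero eigenvalue of $-\mathcal L$ is at least one, and $\mathrm{Var}\,G\le\mathcal E(G)$. For $G=\sum_{i\in S}u_i$, the right side is at most $\sum_iz_iu_i^2$. ∎

### C.3 Proof of Lemma 4 (two constraints, or large exponents)

We embed the familiar phase coexistence of independent sets in a bipartite expander (compare [16]).

For every large even $m$, there is a cubic graph on $m$ vertices whose nontrivial eigenvalues have absolute value at most $2.9$ [18]. Let $\mathcal G$ be its bipartite double cover. By Tanner's bound [24], every set of $a\le m/2$ vertices on one side has at least $(1+\varepsilon)a$ neighbours, where $\varepsilon=0.03$.

Let $u_i=\pm1$ according to the side of vertex $i$, and call $S$ *balanced* if $|\sum_{i\in S}u_i|\le m/2$. Consider a balanced independent set with $a$ vertices on its smaller side. Regularity gives $a\le m/2$, so the size of the set is at most
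$$\min\{m-\varepsilon a,\ 2a+m/2\}\le(1-\varepsilon/8)m.$$
Give every vertex the activity $\lambda=8^{8/\varepsilon}$.

*Two label constraints.* By König's theorem, $\mathcal G$ has a proper edge colouring with three colours. Give each vertex the standard basis vector indexed by its edge of the first colour. Use its other two edges as its labels. Then $w(S)$ is the indicator that $S$ is independent.

*Large exponents.* Let $\mathbf L=\mathbf I+\mathbf A/3$, where $\mathbf A$ is the adjacency matrix of $\mathcal G$. This matrix is PSD with unit diagonal. Choose $\tau_0$ with $(8/9)^{\tau_0}=\lambda^{-2}$. Given $S$, remove the endpoints of a maximal matching in $S$, say with $k$ edges. The remaining set $S'$ is independent and has the same imbalance as $S$. Fischer's inequality gives $\det(\mathbf L_S)\le(8/9)^k$. So for $\tau\ge\tau_0$ we have $\lambda^{|S|}w(S)\le\lambda^{|S'|}$.

In both models, the balanced sets have total weight at most
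$$4^m\lambda^{(1-\varepsilon/8)m}=2^{-m}\lambda^m,$$
whereas each full side has weight $\lambda^m$. Hence $S$ is unbalanced with probability at least $1/2$. Swapping the two sides preserves the distribution, so $\sum_{i\in S}u_i$ has mean zero and variance at least $m^2/8$.

Finally, $\sum_iz_i=\sum_iz_iu_i^2=2\lambda m$, so $\chi(2\lambda m)\ge m/(16\lambda)$. Since $\chi$ is nondecreasing and $\lambda$ is an absolute constant, $\chi(M)=\Omega(M)$. ∎
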